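# A SHORT PROOF THAT PERTURBED PROJECTED GRADIENT DESCENT FINDS APPROXIMATE SECOND-ORDER POINTS UNDER BOUND CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the convergence rate that Lu, Zhao, Huang and Hong stated for perturbed projected gradient descent (PP-GD). The proof includes the negative curvature subroutine NEON, for which one energy inequality and one scalar recursion replace the usual coupling and volume argument. A single potential function handles the outer loop. The steps of the algorithm are unchanged, and only three inputs that set the scale of NEON are chosen anew. In the resulting bound, the dimension does not multiply the curvature terms. Two examples show that the printed values of those inputs fail, and that the factor hidden in the original rate cannot be dropped.

***Index Terms***— Bound constraints, negative curvature, iteration complexity, second-order stationary (SS2) points

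## 1. INTRODUCTION

We study the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x),\qquad \mathcal X=\{x\in\mathbb R^d: l\le x\le u\},\tag{1}$$

where the box $\mathcal X$ is compact and $f$ is smooth but possibly nonconvex. Such bounds express, for instance, sign restrictions on matrix factors or limits on transmit power.

### 1.1. Motivation

Lu, Zhao, Huang and Hong [1] introduced PP-GD to find approximate SS2 points of (1) without evaluating Hessians. Let $f^\star=\min_{\mathcal X}f$ and $\Delta=f(x^0)-f^\star$. In the notation of Section 2, their Theorem 1 states that PP-GD succeeds with high probability in $\widetilde{\mathcal O}(N_0)$ iterations, where

$$N_0=\frac{d\,\Delta}{\min\left\{\frac{L_1\epsilon_G^2}{2},\ \frac{3L_1\epsilon_H'^2}{8},\ 1.5L_2^2\epsilon_H'\right\}}\tag{2}$$

and $\widetilde{\mathcal O}$ hides the number $T$ of NEON iterations. That paper defers the proofs of its three descent lemmas and imports the guarantee for NEON from [2]. Our aim is to prove the whole statement directly from Taylor's inequalities.

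### 1.2. State of the art

The closest complete analysis is that of SNAP [3], a variant of PP-GD for linear constraints. It uses a descent lemma for each kind of step, a count of the steps that reach the boundary, and a separate analysis of its version of NEON. For a box, its bound is of order $d\Delta\max\{\epsilon_G^{-2},\epsilon_H^{-3}\}$, up to logarithms and Lipschitz constants. Counting boundary steps by the dimension of the face is standard for active-set methods such as [4]. Xie and Wright [5] obtain a dimension-free iteration bound for a different algorithm and a different notion of stationarity.

The harder part is NEON, whose analysis in [2] follows Jin et al. [6]. The simplest version of that argument known to us is in [7, Section 5]. It first shows that a trajectory with little descent stays near its starting point ("improve or localize"). It then couples two trajectories, controls their difference by induction, and bounds the volume of the set of bad starting points. We keep only the first step, and inequality (11) below is a form of it.

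Two other ideas used here have precedents. Daneshmand et al. [8] contrast localization with exponential growth along one trajectory, in expectation and with a weaker rate. Neon2 [9] and the method of Zhang and Li [10] use a small radius to make gradient differences nearly linear.

### 1.3. Contributions of this work

1. We prove the guarantee for NEON by following one coordinate of one trajectory. The same proof covers the form printed in [1] and the original form in [2].
2. We prove Theorem 1 of [1] with one potential function, keeping the values of $T$ and $\epsilon_H'$ used there. The bound improves from $\mathcal O(TN_0)$ to $\mathcal O((1+T/d)N_0)$.
3. We show that the stronger reading of that theorem, with only $\mathcal O(N_0)$ outer iterations, is false in general, and we give conditions under which it holds.

## 2. THE ALGORITHM

### 2.1. Principles of the algorithm

As in [1], we use exact arithmetic and make the following assumption.

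**Assumption A.** On $\mathbb R^d$, $\nabla f$ is $L_1$-Lipschitz and $\nabla^2f$ is $L_2$-Lipschitz, with $L_1,L_2>0$.

Taylor's formula then gives

$$f(x+v)\le f(x)+\nabla f(x)^\top v+\tfrac{L_1}{2}\|v\|^2,\tag{3}$$

$$\left|f(x+v)-f(x)-\nabla f(x)^\top v-\tfrac12v^\top\nabla^2f(x)v\right|\le\tfrac{L_2}{6}\|v\|^3,\tag{4}$$

$$\|\nabla f(x+v)-\nabla f(x)-\nabla^2f(x)v\|\le\tfrac{L_2}{2}\|v\|^2.\tag{5}$$

Coordinate $i$ is *free* at $x$ if $l_i<x_i<u_i$. Let $\mathcal S(x)$ be the subspace spanned by the free coordinates. With $P$ denoting Euclidean projection, put

$$g(x)=P_{\mathcal S(x)}\nabla f(x),\qquad g_P(x)=P_{\mathcal X}\big(x-\nabla f(x)/L_1\big)-x.$$

A point $x\in\mathcal X$ is an $(\epsilon_G,\epsilon_H)$-SS2 point if

$$\|g_P(x)\|\le\epsilon_G\quad\text{and}\quad v^\top\nabla^2f(x)v\ge-\epsilon_H\|v\|^2\ \text{ for all }v\in\mathcal S(x).\tag{6}$$

This is condition (7) of [1]. We assume $\epsilon_H\le L_1$, since otherwise the second inequality always holds.

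### 2.2. Projected gradient and interior descent steps

**Algorithm 1 (PP-GD [1]).** Given $x^0\in\mathcal X$, do the following for $r=0,1,\dots$, writing $x=x^r$ and $g=g(x)$.

1. If $\|g_P(x)\|\ge\epsilon_G$, set $x^{r+1}=P_{\mathcal X}(x-\alpha_P\nabla f(x))$ and go to the next $r$.
2. Call NEON at $x$. If it returns $\emptyset$, or if $\dim\mathcal S(x)=0$, output $x$ and stop. Otherwise choose the sign of the returned unit vector $v$ so that $g^\top v\le0$.
3. If $g^\top v-\epsilon_H'/2\ge-\|g\|$, set $p=-g$ and $\rho(\alpha)=-\alpha\|g\|^2$. Otherwise set $p=v$ and $\rho(\alpha)=-\alpha^2\epsilon_H'/4$.
4. Start from $\alpha=\alpha_{\max}:=\max\{t:x+tp\in\mathcal X\}$. If $f(x+\alpha_{\max}p)\ge f(x)$, halve $\alpha$ until
$$f(x+\alpha p)\le f(x)+\rho(\alpha)/2.\tag{7}$$
5. Set $x^{r+1}=x+\alpha p$.

### 2.3. Finding negative curvature (NEON)

At $x$, NEON runs gradient descent in the fixed subspace $\mathcal S=\mathcal S(x)$ on

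$$\phi(v)=f(x+v)-f(x)-\nabla f(x)^\top v,\qquad \nabla\phi(v)=P_{\mathcal S}\big(\nabla f(x+v)-\nabla f(x)\big).$$

Say that $v$ *passes* if $\|v\|\le U$ and $\phi(v)\le-2.5\bar f$.

**Algorithm 2 (NEON).**

1. Draw a fresh $y$ uniformly from the sphere of radius $R$ in $\mathbb R^d$, and set $v^0=P_{\mathcal S}y$.
2. Set $v^{\tau+1}=v^\tau-\beta\nabla\phi(v^\tau)$ for $0\le\tau<T$.
3. Test $v^T$ alone (*last-iterate form* [1]) or all of $v^0,\dots,v^T$ (*every-iterate form* [2]). If some tested $v$ passes, return $v/\|v\|$ for one such $v$. Otherwise return $\emptyset$.

**On the choice of parameters.** Let $0<\alpha_P,\beta\le1/L_1$, $c\ge18$ and $0<\delta\le\beta L_1/32$. As in [1], set

$$\eta=\log\frac{dL_1}{\epsilon_H\delta},\qquad T=\left\lceil\frac{c\eta}{\beta\epsilon_H}\right\rceil,\qquad \epsilon_H'=\frac{\epsilon_H}{8c^2\eta}.$$

The inputs $R,U,\bar f$ do not appear in the rate. The values suggested in [1] fail for the test printed there (Section 4, Case 1). With $\sigma=\delta/\sqrt d$, we take

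$$R=\frac{\sigma\epsilon_H'}{\kappa^2L_2},\qquad U=\kappa R,\qquad 2.5\bar f=\frac{R^2}{\beta},\tag{8}$$

where $\kappa=2^T$ in the last-iterate form and $\kappa=2\sqrt{8T}$ in the every-iterate form. Case 1 also shows that the last-iterate form needs an exponential ratio $U/R$. In the every-iterate form, all three inputs are only polynomially small.

These choices satisfy

$$8\beta T\epsilon_H'\le1,\qquad L_2U\le\epsilon_H',\qquad L_2U^2\le\epsilon_H\sigma R,\qquad \sigma^2\left(1+\tfrac{\beta\epsilon_H}{2}\right)^{2T}\ge8T.\tag{9}$$

The first three follow by substitution, using $\eta\ge1$ and $T\le2c\eta/(\beta\epsilon_H)$. For the last, put $\gamma=\beta\epsilon_H\le1$. Since $\gamma T/4\ge3\eta$,

$$\left(1+\tfrac\gamma2\right)^{2T}\ge e^{\gamma T/2}\ge\frac{\gamma T}{4}\,e^{3\eta}\ge\frac{\gamma T}{4}\cdot\frac{dL_1}{\epsilon_H\delta^3}\ge\frac{8T}{\sigma^2}.$$

We also use the standard fact that, for any fixed unit vector $w$,

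$$\Pr\big(|w^\top y|<\sigma R\big)\le\sigma\sqrt d=\delta.\tag{10}$$

Indeed, the probability is $0$ for $d=1$ and $\frac2\pi\arcsin\sigma$ for $d=2$. For $d\ge3$, the density of $w^\top y/R$ is at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt d/2$.

## 3. CONVERGENCE ANALYSIS

The theorem rests on two lemmas, one for each algorithm.

**Lemma 1.** *Both forms of NEON have the following properties.*

*(a) Any returned vector $v$ lies in $\mathcal S(x)$ and satisfies $v^\top\nabla^2f(x)v\le-\epsilon_H'$.*

*(b) If $x$ violates the second condition in (6), then $\emptyset$ is returned with probability at most $\delta$.*

*Proof.* By (3), $\phi(v^0)\le\|v^0\|^2/(2\beta)\le R^2/\beta-\|v^0\|^2/(2\beta)$, and step $s$ lowers $\phi$ by at least $\|v^s-v^{s-1}\|^2/(2\beta)$. Put $v^{-1}=0$. Summing and applying the Cauchy–Schwarz inequality, with $\tau+1\le2T$, gives

$$\phi(v^\tau)\le\frac{R^2}{\beta}-\frac1{2\beta}\sum_{s=0}^{\tau}\|v^s-v^{s-1}\|^2\le\frac{R^2}{\beta}-\frac{\|v^\tau\|^2}{4\beta T}\qquad(0\le\tau\le T).\tag{11}$$

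(a) If $v=v^\tau$ passes, then $\phi(v)\le-R^2/\beta$, so $v\ne0$. Adding this inequality to (11) gives $2\phi(v)\le-\|v\|^2/(4\beta T)\le-2\epsilon_H'\|v\|^2$. By (4) and (9),

$$v^\top\nabla^2f(x)v\le2\phi(v)+\tfrac13L_2U\|v\|^2\le-\epsilon_H'\|v\|^2.$$

(b) Suppose $\emptyset$ is returned. By (11), every tested iterate of norm at most $U$ then has norm less than $\sqrt{8T}R$. Also, a step at most doubles the norm, because $\beta\|\nabla\phi(v)\|\le\|v\|$.

It follows that all iterates have norm at most $U$. In the last-iterate form, this holds because $U=2^TR$. In the every-iterate form, $\|v^\tau\|\le U$ implies $\|v^\tau\|<U/2$, and hence $\|v^{\tau+1}\|\le U$. Both forms test $v^T$, so

$$\|v^T\|<\sqrt{8T}R.\tag{12}$$

Let $w\in\mathcal S$ be a unit eigenvector of $\nabla^2\phi(0)$ with eigenvalue below $-\epsilon_H$, chosen independently of $y$. Put $a_\tau=|w^\top v^\tau|$. By (5) and (9),

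$$a_{\tau+1}\ge(1+\beta\epsilon_H)a_\tau-\tfrac\beta2L_2U^2\ge(1+\beta\epsilon_H)a_\tau-\tfrac{\beta\epsilon_H}{2}\sigma R.$$

If $a_0\ge\sigma R$, induction gives $a_\tau\ge(1+\beta\epsilon_H/2)^\tau\sigma R$. Then $a_T\ge\sqrt{8T}R$ by (9), contradicting (12). So $\emptyset$ is returned only if $|w^\top y|=a_0<\sigma R$, and (10) applies. ∎

For the outer loop, define

$$D=\min\left\{\frac{\alpha_PL_1^2\epsilon_G^2}{2(d+1)},\ \frac{\epsilon_H'^2}{16L_1},\ \frac{\epsilon_H'^3}{8L_2^2}\right\},\qquad \Phi(x)=\dim\mathcal S(x)+\frac{f(x)-f^\star}{D}.$$

Only a projected gradient step can free a coordinate, which is why only the first entry of $D$ is divided by $d+1$.

**Lemma 2.** *Every update of Algorithm 1 is well defined and satisfies $\Phi(x^{r+1})\le\Phi(x^r)-1$.*

*Proof.* **Projected gradient step.** The point $x^{r+1}$ minimizes

$$m(z)=\nabla f(x)^\top(z-x)+\frac{\|z-x\|^2}{2\alpha_P}$$

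over $\mathcal X$, and $f(z)-f(x)\le m(z)$ by (3). The projection inequality gives $\nabla f(x)^\top g_P(x)\le-L_1\|g_P(x)\|^2$. Evaluating $m$ at the feasible point $x+\alpha_PL_1g_P(x)$ therefore shows that $f$ falls by at least $\alpha_PL_1^2\epsilon_G^2/2\ge(d+1)D$. Meanwhile $\dim\mathcal S$ rises by at most $d$.

**Interior step.** The direction $p$ lies in $\mathcal S(x)$, so $\dim\mathcal S$ cannot rise. The choice $p=-g$ is made only if $\|g\|\ge\epsilon_H'/2$. Hence $p\neq0$ and $0<\alpha_{\max}<\infty$. If $\alpha_{\max}$ is accepted, then $f$ falls and a free coordinate reaches its bound, so $\Phi$ falls by at least $1$.

Otherwise (7) fails at $\alpha_{\max}$. However, (7) holds for all $\alpha\in(0,\bar\alpha]$, where

- $\bar\alpha=1/L_1$ if $p=-g$, by (3);
- $\bar\alpha=2\epsilon_H'/L_2$ if $p=v$, since (4) and Lemma 1(a) give $f(x+\alpha v)-f(x)\le-\alpha^2\epsilon_H'/2+L_2\alpha^3/6\le-\alpha^2\epsilon_H'/6$.

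So halving stops at some $\alpha>\bar\alpha/2$, and $f$ falls by at least $|\rho(\bar\alpha/2)|/2$. This equals $\|g\|^2/(4L_1)\ge\epsilon_H'^2/(16L_1)$ in the first case and $\epsilon_H'^3/(8L_2^2)$ in the second. Both are at least $D$. ∎

**Theorem 1.** *(Convergence rate) Under Assumption A, with the parameters of Section 2.3, PP-GD always stops after at most*

$$N=d+\Delta\max\left\{\frac{2(d+1)}{\alpha_PL_1^2\epsilon_G^2},\ \frac{16L_1}{\epsilon_H'^2},\ \frac{8L_2^2}{\epsilon_H'^3}\right\}\tag{13}$$

*updates. Its output satisfies (6) with probability at least $1-(N+1)\delta$. Moreover,*

$$N\le d+C\left(1+\frac Td\right)N_0,\qquad C=\max\left\{\frac{2}{\alpha_PL_1},\ 6L_1^2,\ 24cL_2^2\right\}.\tag{14}$$

*Proof.* Since $\Phi\ge0$ and $\Phi(x^0)\le N$, Lemma 2 allows at most $N$ updates.

The output always satisfies the first condition in (6). It violates the second only if NEON wrongly returned $\emptyset$. There are at most $N+1$ calls. By Lemma 1(b), each makes this error with probability at most $\delta$, conditionally on the past. The union bound gives the stated probability.

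Finally, by (2), the three entries of the maximum in (13), multiplied by $\Delta$, are at most

$$\frac{2}{\alpha_PL_1}N_0,\qquad\frac{6L_1^2}{d}N_0,\qquad\frac{3L_1L_2^2}{d\,\epsilon_H'}N_0.$$

Since $L_1/\epsilon_H'\le8cT$, this proves (14). ∎

*Remark 1.* Bound (14) gives the rate $\widetilde{\mathcal O}(N_0)=\mathcal O(TN_0)$ of [1, Theorem 1], with $L_1,L_2,\alpha_P$ and $c$ treated as constants. The tolerances there are assumed sufficiently small, and the additive term $d$ is at most $N_0$ once $L_1\epsilon_G^2\le2\Delta$. If $\Delta=0$, no update occurs. As $\delta\to0$, $N$ grows only like $\log^3(1/\delta)$, so any prescribed failure probability costs only logarithmic factors.

*Remark 2.* If $d\epsilon_H'\ge1$ or $\epsilon_G^2\le d\epsilon_H'^3$, then (13) gives $N=d+\mathcal O(N_0)$, without the hidden factor $T$. The second condition covers the usual choice $\epsilon_H=\sqrt{\epsilon_G}\to0$ with polynomially small $\delta$.

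*Remark 3.* Bound (13) and the success probability use NEON only through properties (a) and (b). They therefore hold for any other tuning or subroutine with those properties, including an exact eigenvalue computation.

## 4. ILLUSTRATIVE EXAMPLES

The proof does not use the following examples. They explain our choice of inputs and our reading of the rate in [1].

**Case 1: The last-iterate test needs an exponential ratio $U/R$.** Take $f(x)=-L_1\|x\|^2/2$ on $[-1,1]^d$, with $x^0=0$ and $\epsilon_H<L_1$. Then $\|v^T\|=(1+\beta L_1)^TR$. If $U/R<(1+\beta L_1)^T$, the last-iterate form returns $\emptyset$ for every $y$, and PP-GD outputs the maximizer, which violates (6). The ratio $U/R$ suggested in [1] is polynomial in $1/\epsilon_H$, so this failure occurs for all small $\epsilon_H$.

**Case 2: The cubic term in (13) is necessary.** In the manner of Cartis, Gould and Toint [11], we prescribe the function near a planned trajectory, here a zigzag in a thin box.

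**Proposition 1.** *There is an absolute constant $M$ with the following property. For every $\epsilon\in(0,1)$ and integer $n\ge1$, there is an instance with $d=2$, $L_1=L_2=M$ and $\Delta=\mathcal O(n\epsilon^3)$ on which no iterate $x^r$ with $r\le n$ satisfies (6) for $\epsilon_G=\epsilon_H=\epsilon$. This holds for any $\epsilon_H'\in(0,\epsilon]$ and any subroutine whose returned vectors have negative curvature.*

*Proof.* For $k\in\mathbb Z$, let

$$q_k=(2k,(-1)^k),\qquad b_k=2q_{k+1}-q_k=(2k+4,-3(-1)^k).$$

Let $Q_k$ and $B_k$ be the closed discs of radius $1/4$ about these points. Distinct centers are at least $2$ apart, and $s_k(z)=\|z-b_k\|$ lies in $(5,6)$ on $Q_k$. For an absolute constant $K\ge36$ fixed below, prescribe

$$h=K(s_k-4k)-s_k^2\ \text{ on }Q_k,\qquad h=K(6-4k)\ \text{ on }B_k.$$

On these discs, $h(z)+2Kz_1$ is invariant under translation by $(4,0)$. Using cutoffs, extend it to a smooth function on $\mathbb R^2$ that has the same period and vanishes for $|z_2|\ge4$. The derivatives of $h$ of orders one to three are then bounded by some $M=M(K)$. Set

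$$f(x)=\epsilon^3h(x/\epsilon),\qquad\mathcal X=\epsilon\big([-1,2n+5]\times[-3,3]\big),\qquad x^0=\epsilon q_0.$$

Assumption A holds with $L_1=L_2=M$, and $\Delta=\mathcal O(n\epsilon^3)$. Since $\|g_P\|\le\epsilon^2<\epsilon_G$ on $\mathcal X$, no projected gradient step occurs.

Suppose $x^k=\epsilon z$ with $z\in Q_k$ and $0\le k\le n$. Both coordinates are free. With $s=s_k(z)$ and $t=(b_k-z)/s$,

$$\nabla h(z)=-(K-2s)t,\qquad\nabla^2h(z)=-2I+\frac Ks(I-tt^\top).$$

The curvature of $f$ along $t$ is $-2\epsilon$, so $x^k$ violates (6). It remains to show that $x^{k+1}\in\epsilon Q_{k+1}$ if the algorithm continues.

A unit vector $v$ of negative curvature with $g^\top v\le0$ satisfies $t^\top v>\sqrt{1-12/K}$, while $-g$ points exactly along $t$. In the rescaled box, the ray from $z$ along $t$ meets the boundary at $b_k$, within distance $6$ and with $|t_2|\ge5/8$. We can therefore fix $K$, independently of $k,z,n,\epsilon$, so that the ray along either search direction meets the boundary at a point $z'\in B_k$.

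Since $h(z')>h(z)$, the step $\alpha_{\max}$ is rejected. The first halving gives $z^+=(z+z')/2\in Q_{k+1}$, and

$$f(\epsilon z)-f(\epsilon z^+)\ge(3K-36)\epsilon^3\ge2K\epsilon^3.$$

This step has length less than $4\epsilon$, and $\|g\|\le K\epsilon^2$. So (7) asks for a decrease of at most $2K\epsilon^3$ if $p=-g$, and at most $2\epsilon^3$ if $p=v$. The step is accepted, which completes the induction. ∎

Take $n=\lceil\epsilon^{-3}\rceil$ and $\delta$ polynomially small in $\epsilon$. Then $N_0=\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$, yet PP-GD cannot reach an SS2 point within $\epsilon^{-3}$ updates. Thus the factor hidden in the rate of [1] cannot in general be reduced to a polylogarithm, and the exponent $3$ in (13) is sharp.

## 5. CONCLUSION AND FUTURE WORK

The convergence rate of PP-GD follows from an energy inequality, a scalar recursion and a potential function. The same argument removes the factor $d$ from the curvature terms. We leave open whether this algorithm needs the factor $d$ in the remaining first-order term of (13).
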